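# Trustworthy at Every Point? The Critical Dimension for Random Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction interval is always used at one particular input. Coverage guarantees for Random Forests at a fixed input rest on pointwise consistency, which for greedy CART trees has been verified only under structural conditions. These conditions are removed here for forests whose trees search all $p$ features, use subsamples of size $a_n$ and stop at node size $a_n^\beta$. (i) If $\beta<(4-p)/3$, the Out-of-Bag and Quantile Regression Forest intervals attain their nominal conditional coverage at *every* interior point, for every Lipschitz regression function and any number of trees. (ii) For the Quantile Regression Forest this threshold is sharp. (iii) If $p\ge4$, then for every $\beta>0$ there is an infinitely smooth regression function with an interior point at which the forest is inconsistent. With non-vanishing probability, the Out-of-Bag intervals have almost no coverage there.

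## 1. Introduction

Three prediction intervals are commonly attached to a Random Forest [1]. Zhang et al. [2] use empirical quantiles of the Out-of-Bag residuals, Ramosaj [3] uses their variance, and Meinshausen [4] uses quantiles of the responses in the leaves. Among the four notions of coverage in [2, 3], the one needed in practice is type-IV coverage, which conditions on the training data and on the input $\boldsymbol x_0$. In [2] and in Remark 1 of [3], it is deduced from the hypothesis that the forest is consistent at $\boldsymbol x_0$. Whether greedy trees satisfy this hypothesis is left open.

Most consistency results for CART forests average over the input. They cover additive models [5, 6] and functions with sufficient impurity decrease [7], a condition that excludes pure interactions [8]. No result of this averaged kind decides what happens at a prescribed point. Pointwise results typically modify the algorithm through balanced cuts, forced directions or honesty [4, 9, 10]. For the CART criterion itself, [11] treats independent features and functions that show a marginal effect on every box where they are not constant. The influence of the stopping rule on pointwise accuracy is studied in [12]. On the negative side, fixed node sizes lead to inconsistency [13], and single trees can perform poorly near the boundary of the feature space [14].

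This work settles the question for Lipschitz functions in a family of forests with polynomial node sizes. The answer depends on the dimension: a suitably tuned forest is valid at every interior point if $p\le3$, and no forest in the family has this property if $p\ge4$.

The reason is as follows. A smooth signal can steer a cut to within about $a_n^{-1/3}$ of $\boldsymbol x_0$, the cube-root accuracy known from [15, 16]. Suppose this has happened in $p-1$ directions. CART prefers to cut noise near the end of a node [17, 18], so it can then jump to a leaf with about $a_n^{1-(p-1)/3}$ observations without shortening the remaining side. If the tree must go deeper, a face has to approach $\boldsymbol x_0$ through scales at which only noise matters. This is shown to require many cuts of bounded gain, and a cut across a long side would have beaten one of them. The proofs adapt Kahane's construction of slow points of Brownian motion [19]. The use of the Darling–Erdős theorem to locate an end cut follows [14].

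Section 2 fixes the model and the intervals. Section 3 describes the forest and states the results, and Section 4 discusses their scope. All proofs are given in the Supplement.

## 2. Model Framework and Pointwise Valid Prediction Intervals

Let $\mathcal D_n$ consist of $n$ iid copies of $(\boldsymbol X,Y)\in[0,1]^p\times\mathbb R$, and put $m(\boldsymbol x)=\mathbb E[Y\mid \boldsymbol X=\boldsymbol x]$.

**Assumptions.**

- **(A1)** The function $m$ is Lipschitz, and $\boldsymbol X$ has a strictly positive Lipschitz density $f$ on $[0,1]^p$.
- **(A2)** $\sup_{\boldsymbol x}\mathbb E[|Y|^r\mid\boldsymbol X=\boldsymbol x]<\infty$ for every $r\ge1$.
- **(A3)** There are $\pi>0$ and a non-degenerate probability measure $\nu$ with $\mathbb P[Y\in\cdot\mid\boldsymbol X=\boldsymbol x]\ge\pi\nu$ for all $\boldsymbol x$.

The model of [3] is
$$Y=m(\boldsymbol X)+\varepsilon,\qquad \varepsilon\text{ centered and independent of }\boldsymbol X.\tag{1}$$
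For bounded $m$ it satisfies (A2) and (A3) with normal, exponential or log-normal errors. Gaussian models with a continuous positive variance function satisfy them too. Dependent features and arbitrary interactions are allowed.

**Definition 1.** Fix $\alpha\in(0,1)$. Let $\mathcal C_n$ be an interval computed from a fitted forest, and let $Y_0$ be a new response at $\boldsymbol x_0$. Put
$$c_n(\boldsymbol x_0)=\mathbb P[Y_0\in\mathcal C_n\mid\mathcal D_n,\text{ fitted forest}].$$
The interval is asymptotically **type-IV valid** at $\boldsymbol x_0$ if $\mathbb P[c_n(\boldsymbol x_0)\ge1-\alpha-\delta]\to1$ for every $\delta>0$. Its **type-III coverage** is $\mathbb E[c_n(\boldsymbol x_0)]$.

### 2.1. Parametric Prediction Intervals

Given a prediction $\widehat m_n(\boldsymbol x_0)$ and residuals with mean square $\widehat\sigma_n^2$, the Gaussian interval of [3] is
$$\mathcal C_n^{P}=[\widehat m_n(\boldsymbol x_0)-z_{1-\alpha/2}\widehat\sigma_n,\ \widehat m_n(\boldsymbol x_0)+z_{1-\alpha/2}\widehat\sigma_n].$$

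### 2.2. Non-Parametric Prediction Intervals

Let $\widehat D_\alpha$ be the empirical $\alpha$-quantile of the residuals. Let $\widehat Q_\alpha$ be the $\alpha$-quantile of an estimated conditional distribution function $\widehat F_n(\cdot\mid\boldsymbol x_0)$. The intervals of [2] and [4] are
$$\mathcal C_n^{NP}=\widehat m_n(\boldsymbol x_0)+[\widehat D_{\alpha/2},\widehat D_{1-\alpha/2}],\qquad \mathcal C_n^{Q}=[\widehat Q_{\alpha/2},\widehat Q_{1-\alpha/2}].$$

## 3. Random Forest Regression

The forest has the following hyper-parameters, where $0\le\gamma\le\beta<1$.

- The number of trees $M=M_n\ge1$ is arbitrary.
- Each tree uses $a_n$ observations drawn without replacement, with $a_n\to\infty$ and $n-a_n\to\infty$.
- All features are candidates at every node, that is, $m_{try}=p$.
- The node size is $k=\lceil a_n^\beta\rceil$ and the minimal leaf size is $\ell=\lceil a_n^\gamma\rceil$.

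An axis-parallel cut of a node $A$ into $A_1,A_2$ is *admissible* if each child contains at least $\ell$ observations. For $\gamma=0$ this is no restriction. With $N(\cdot)$ counting the observations of the subsample, the *gain* of the cut is
$$G=\frac{N(A_1)N(A_2)}{N(A)}(\bar Y_{A_1}-\bar Y_{A_2})^2.$$
A node with more than $k$ observations is split by the admissible cut of largest gain, if an admissible cut exists. Thresholds lie midway between adjacent observations. Ties go to the smallest direction and then to the smallest threshold.

The prediction $\widehat m_n$ averages the leaf means over the trees, and $\widehat F_n$ averages the empirical distribution functions of the leaves. The same responses choose the cuts and fill the leaves. The residuals are the Out-of-Bag residuals of all observations omitted by at least one tree. The leaf of a single tree that contains $\boldsymbol x_0$ is denoted by $A_n(\boldsymbol x_0)$.

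### 3.1. Validity at Every Interior Point

**Theorem 1.** *Assume (A1)–(A3) and $\beta<(4-p)/3$. Then, for every $\boldsymbol x_0\in(0,1)^p$,*
$$\operatorname{diam}A_n(\boldsymbol x_0)\stackrel{\mathbb P}{\longrightarrow}0.$$

Thus the leaf shrinks even in directions in which the splitting criterion sees no signal.

**Corollary 1.** *Assume in addition that $\gamma>0$. Then $\mathbb E[(\widehat m_n(\boldsymbol x_0)-m(\boldsymbol x_0))^2]\to0$ for every $\boldsymbol x_0\in(0,1)^p$. Moreover, $c_n(\boldsymbol x_0)\to1-\alpha$ in probability for*

1. *$\mathcal C_n^P$, under model (1) with Gaussian errors;*
2. *$\mathcal C_n^{NP}$, under model (1) with a continuous error distribution;*
3. *$\mathcal C_n^Q$, if the law of $Y$ given $\boldsymbol X=\boldsymbol x$ is weakly continuous at $\boldsymbol x_0$ and has no atoms at $\boldsymbol x=\boldsymbol x_0$.*

**Remark 1.** The corollary holds for every sequence $M_n$. In this regime, asymptotic validity needs neither the sequential limit in $(n,M)$ nor the finite-$M$ correction of [3].

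### 3.2. Exceptional Interior Points

The threshold in Theorem 1 cannot be raised, however smooth the model is.

**Theorem 2.** *Let $p\ge2$, $0\le\gamma<\beta<1$ and $\beta>(4-p)/3$. There are a model and a point $\boldsymbol x_0\in(0,1)^p$ with the following properties. The features are uniform, $Y$ given $\boldsymbol X$ is Gaussian with $C^\infty$ mean and positive $C^\infty$ variance, and $\operatorname{diam}A_n(\boldsymbol x_0)$ does not tend to zero in probability. If $\gamma>0$, then $\mathcal C_n^Q$ is not asymptotically type-IV valid at $\boldsymbol x_0$, for any $M_n$.*

From dimension four on, the point prediction itself fails, within the Gaussian model of [3].

**Theorem 3.** *Let $p\ge4$ and $0<\gamma<\beta<1$. There is $c=c(p,\beta,\gamma)>0$ such that, for every $\delta>0$, some $m\in C^\infty$ and $\boldsymbol x_0\in(0,1)^p$ have the following property. In model (1) with uniform features and standard normal errors, $\widehat m_n(\boldsymbol x_0)$ is inconsistent for every $M_n$, and both $\mathcal C_n^P$ and $\mathcal C_n^{NP}$ satisfy*
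$$\liminf_{n\to\infty}\mathbb P[c_n(\boldsymbol x_0)\le\delta]\ge c.$$
*If also $M_n\to\infty$ and $a_n/n\to0$, then $\limsup_n\mathbb E[c_n(\boldsymbol x_0)]\le2\delta$.*

Corollary 1 and Theorem 3 together identify the critical dimension.

**Corollary 2.** *Consider model (1) with Gaussian errors. There is a tuning $0<\gamma<\beta<1$ for which $\mathcal C_n^P$ is asymptotically type-IV valid at every interior point, under every law satisfying (A1), if and only if $p\le3$. The same holds for $\mathcal C_n^{NP}$.*

## 4. Conclusions

For suitably tuned forests in up to three dimensions, the pointwise consistency assumed in [2, 3] holds without additivity, honesty or balanced cuts. In four or more dimensions it can fail for a fixed, infinitely smooth function at an interior point. Adding trees does not help, and the Out-of-Bag residuals do not widen the interval enough.

The results concern $m_{try}=p$ and sampling without replacement. The negative results do not cover $\gamma=\beta$ or node sizes below every power of $a_n$. For $p\in\{2,3\}$, the case $\beta=(4-p)/3$ remains open, as does the exact threshold for the two Out-of-Bag intervals.

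## Supplementary Material

### A. Preliminaries

In statements about a single tree, $n$ stands for its sample size $a_n$. The origin is moved to $\boldsymbol x_0$, and the *branch* is the sequence of nodes containing $0$. A *box* is a product of intervals. The abbreviation *whp* means with probability tending to one. Constants $c,C$ do not depend on $n$ and may change between lines.

Let $S(E)$ be the sum of the responses in $E$. Define the deterministic set functions
$$S^\circ(E)=n\mathbb E[Y\mathbf 1\{\boldsymbol X\in E\}],\qquad N^\circ(E)=n\mathbb P[\boldsymbol X\in E],\qquad \mu=S^\circ/N^\circ,$$
and put
$$\Delta(E)=\sup_{B\text{ box}}\big(|S-S^\circ|+|N-N^\circ|\big)(B\cap E).$$
Bernstein's inequality on a polynomially fine grid gives, whp and for all boxes,
$$|N(B)-N^\circ(B)|\le C\big(\sqrt{N^\circ(B)\log n}+\log n\big).\tag{2}$$
The same holds when only observations of a prescribed type are counted. This event is assumed throughout. For every cut and every real $a$,
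$$\sqrt G=\frac{|S(A_1)-N(A_1)\bar Y_A|}{\sqrt{N(A_1)(1-N(A_1)/N(A))}},\qquad G\le\sum_{i=1}^2\frac{(S(A_i)-aN(A_i))^2}{N(A_i)}.\tag{3}$$

**Lemma 1.** *Consider the chosen cut of a node, with children labelled so that $\bar Y_{A_1}\le\bar Y_{A_2}$. Call the observations between this cut and another admissible cut in the same direction a block. Every block in $A_1$ has mean at most $(\bar Y_{A_1}+\bar Y_{A_2})/2$, and every block in $A_2$ has mean at least this value.*

*Proof.* If the two means differ, moving an offending block to the other child would lower the residual sum of squares. If they agree, all admissible gains vanish, so every block has mean $\bar Y_A$. ∎

In the *Poisson model*, the sample size is Poisson with mean $n$, so that disjoint regions are independent. Once a direction is distinguished, a box is written as $W\times I$, with cross-section $W$ and interval $I$.

**Lemma 2.** *The following statements hold in the Poisson model.*

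*(a) If $\lambda\ge\max\{1,n\operatorname{vol}E\}$, then $\mathbb E[\Delta(E)^r]\le C_r\lambda^{r/2}$ for $r\ge2$.*

*(b) For every $\delta\in(0,1/2]$ there is $C$ such that, whenever $n\operatorname{vol}(W\times I)\ge1$, the middle half of $I$ contains with probability at least $1-\delta$ a* **slow point** *$z$. This means that*
$$\Delta(W\times J)\le C\max\{1,n\operatorname{vol}(W\times J)\}^{1/2}\quad\text{for all intervals }J\subset I\text{ with }z\in\bar J.$$

*Proof.* (a) A centered sum over a box is a signed combination of $2^p$ centered sums over lower orthants. These form a multiparameter martingale. Apply Doob's inequality in each coordinate and then Rosenthal's inequality.

(b) Divide $I$ into quarters and keep the middle two. Iterate until the intervals $I'$ satisfy $n\operatorname{vol}(W\times I')\in[1,4)$. Call $I'$ good if $\Delta(W\times I')\le C_0\sqrt{n\operatorname{vol}(W\times I')}$ and, unless $I'$ is terminal, one of its two kept quarters is good.

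By (a), the first requirement fails with probability at most $\delta/2$ for large $C_0$. By induction and independence, each interval is bad with probability at most $\delta/2+\delta^2\le\delta$. If $I$ is good, follow good intervals to a terminal one and let $z$ be its midpoint. Then $z$ lies in the middle half of every interval of this chain. The smallest of them that contains $J$ is therefore terminal or has length at most $16|J|$. ∎

### B. Proof of Theorem 1

Fix $h>0$, a direction $d$ and $I\in\{[0,h],[-h,0]\}$. Let $\mathcal B$ be the event that the $d$-th side of the leaf contains $I$. It suffices to show $\mathbb P[\mathcal B]\to0$.

Choose $\kappa>0$ and $\tau$ with $\beta<\tau<1-(p-1)(1/3+\kappa)$, and put
$$u_0=\lceil\tfrac13\log_2n\rceil,\qquad L=\lfloor\kappa\log_2n\rfloor,\qquad u_1=u_0+L.$$
The integers in $[u_0,u_1]$ are called *levels*. Let $\rho_j(A)$ be the distance from $0$ to the nearer face of $A$ in direction $j$. Since $0$ is interior, $\rho_j>2^{-u_0}$ at the root for large $n$.

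A leaf has at most $2k$ observations, so its volume is $o(n^{\tau-1})$. On $\mathcal B$, some $\rho_j$ with $j\ne d$ must therefore fall to $2^{-u_1}$ or below. This already settles $p=1$. For $p\ge2$, fix $j$ and work on the part of $\mathcal B$ where $j$ is the first such direction. Cross-sections are taken perpendicular to $j$.

A cross-section $R\ni0$ has *class* $w=(w_i)_{i\ne j}$, with integers $w_i\ge0$, if $2^{-w_i-1}<\sup_{x\in R}|x_i|\le2^{-w_i}$. Then $O\subset R\subset W(w)$. Here $W(w)$ is $\prod_i[-2^{-w_i},2^{-w_i}]$ restricted to the cube, and $O$ is one of the $2^{p-1}$ *corner boxes* with a vertex at $0$ and sides $2^{-w_i-1}$. Write
$$|w|=\sum_iw_i,\qquad\lambda(w,u)=n2^{-|w|-u}.$$

By the choice of $j$, every node of the branch with $\rho_j>2^{-u_1}$ satisfies $\lambda(w,u_1)\ge n^\tau$. Only such classes are considered below. By (2), a slab of such a node with thickness at least $c2^{-u_1}$ has a count of the order of $n$ times its volume, which is much larger than $\ell$. For this reason all comparison cuts below are admissible.

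Let $\mu_R$ be the $f$-weighted mean of $m$ over $R\times\{0\}$, and put $U(R\times J)=S(R\times J)-\mu_RN(R\times J)$. For $J\subset[-2^{-u_0},2^{-u_0}]$, (A1) and $n2^{-3u_0}\le1$ give
$$|S^\circ-\mu_RN^\circ|(R\times J)\le C2^{-u_0}n\operatorname{vol}(R\times J)\le C\sqrt{n\operatorname{vol}(R\times J)}.\tag{4}$$

Apart from (2), the events used in Steps 1–5 depend only on observations with $|x_j|\le2^{-u_0}$. This slab has probability $O(n^{-1/3})$, so the sample and the Poisson model can be coupled to agree on it whp [20]. These events are therefore estimated in the Poisson model.

**Step 1: Large fluctuations have positive probability.** Let $u>u_0$, $r=2^{-u}$ and $\lambda=\lambda(w,u)$, and let $O$ lie in the cube. Say that $(w,O)$ has a *zigzag* of height $H$ at level $u$ if, for all boxes $O\subset R\subset W(w)$,
$$U(R\times(r,\tfrac32r])\ge H\sqrt\lambda\qquad\text{and}\qquad U(R\times(r,2r])\le-H\sqrt\lambda.$$
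This event depends only on observations with $x_j\in(r,2r]$. Its probability is at least $c(H)>0$ for large $n$.

Indeed, $\Delta((W(w)\setminus O)\times(r,2r])\le C\sqrt\lambda$ with probability at least $1/2$. Independently, consider $(S-S^\circ,N-N^\circ)/\sqrt\lambda$ on each half of $O\times(r,2r]$. By (A2) and (A3), its covariance matrix is bounded above and below, and Lyapunov's central limit theorem applies uniformly. With probability bounded away from zero, both count components lie in $[-1,1]$, the first sum component lies in $[H',H'+1]$, and the second is below $-3H'$. For large $H'$, (4) yields the zigzag. Zigzags on the negative side are defined and bounded by reflection.

**Step 2: Most levels are calm along every path.** Let $(w_u)_{u_0\le u\le u_1}$ be a coordinatewise non-decreasing sequence of classes. Put $\lambda_u=\lambda(w_u,u)$ and $Q_u=W(w_u)\times[-2^{-u},2^{-u}]$. Call $u$ *calm* with constant $C$ if $\Delta(Q_u)\le C\sqrt{\lambda_u}$ and both boxes $W(w_u)\times\pm[2^{-u-1},2^{-u}]$ have slow points with constant $C$.

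*For every $\delta>0$ there is $C(\delta)$ such that, whp, every such sequence has at most $\delta L$ levels that are not calm.*

There are at most $e^{C_1L}$ sequences, so fix one. With $Q_{u_1+1}=\emptyset$, the variables $Z_u=\Delta(Q_u\setminus Q_{u+1})/\sqrt{\lambda_u}$ are independent and have bounded moments of all orders. Also,
$$\Delta(Q_u)/\sqrt{\lambda_u}\le\sum_{i\ge u}2^{-(i-u)/2}Z_i.$$The right side is at most $7C_2$ unless $Z_i>C_22^{(i-u)/4}$ for some $i\ge u$. The number of such exceptional $u$ is at most $\sum_iD_i$, where $D_i=\#\{s\in\mathbb N_0:Z_i>C_22^{s/4}\}$.

For any fixed $t$, Lemma 2(a) gives $\mathbb E[e^{tD_i}]\le2$ once $C_2$ is large. Hence
$$\mathbb P\Big[\sum_iD_i>\delta L/2\Big]\le2^{L+1}e^{-t\delta L/2}.$$
Slow points are missing independently at different levels, each time with a probability $\delta'$ that can be made arbitrarily small. They are missing at more than $\delta L/2$ levels with probability at most $2^{L+1}(\delta')^{\delta L/2}$. Both bounds can be made smaller than $e^{-(C_1+1)L}$, which proves the claim.

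From now on, $B_u$ is the last node of the branch with $\rho_j>2^{-u}$, and $w_u$ is its class.

**Step 3: The nearer face advances in many steps.** *There is $\theta>0$ such that, whp, at least $\theta L$ of the nodes $B_u$ are distinct.*

Call $u$ *skipped* if $B_{u-2}=B_u=B_{u+1}$. With $r=2^{-u}$, this node extends beyond $\pm4r$ and is cut in direction $j$ at some $y$ with $|y|\le r/2$. Let $R$ be its cross-section, with corner box $O$.

Suppose that $u$ is calm with constant $C(1/2)$. By (4), the block $R\times(-r,y]$ has mean within $C/\sqrt{\lambda_u}$ of $\mu_R$. A zigzag of sufficiently large fixed height would give $R\times(y,3r/2]$ a larger mean than this block, and $R\times(y,2r]$ a smaller one. This contradicts Lemma 1. Hence no calm skipped level has such a zigzag.

Now suppose that fewer than $\theta L$ nodes are distinct, where $\theta\le1/12$. Then at least $L/4$ levels are calm and skipped. The runs of equal nodes, their classes and their corner boxes can be specified in at most $\exp\{C\theta\log(1/\theta)L\}$ ways.

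For a fixed specification, reveal the observations in order of increasing $|x_j|$. Whether a level is calm is then known before the region of its zigzag is revealed. So the probability of $L/4$ calm skipped levels, with no zigzag at any calm skipped level, is at most $(1-c)^{L/4}$. The constant $c$ does not depend on $\theta$, and a union bound proves the claim for small $\theta$.

**Step 4: Many cuts have bounded gain.** Fix a large integer $K_1$ depending only on $\max f/\min f$. Start with the levels $u$ for which $B_u\ne B_{u-1}$, and discard those for which one of the following holds:

- $u-K_1<u_0$ or $u=u_1$;
- $u$ or $u-K_1$ is not calm with constant $C(\theta/8)$;
- $|w_{u+1}|-|w_{u-K_1}|>K_2$.

The last case removes at most $(K_1+1)(\log_2n)/K_2$ levels. For large $K_2$, at least $\theta L/3$ levels remain.

Take a remaining level $u$, put $r=2^{-u}$, and let $z^-<0<z^+$ be its slow points. Let $A$ be the last node whose $j$-th side contains both. Then $B_u\supset A\supset B_{u+1}$ and $\rho_j(A)\le2r$, and $A$ is cut in direction $j$ between $z^-$ and $z^+$. Its cross-section $R$ fills a fixed fraction of $W(w_{u-K_1})$.

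Let $J\subset[-2^{K_1}r,2^{K_1}r]$ have $z^-$ or $z^+$ in its closure. Then
$$\Delta(R\times J)\le C\max\{1,n\operatorname{vol}(R\times J)\}^{1/2}.$$
For $|J|<r/8$ this is the slow point property. For longer $J$ it follows from the calmness of $u-K_1$. If $R\times J$ contains an observation, this bound implies $N(R\times J)\ge c\max\{1,n\operatorname{vol}(R\times J)\}$. Together with (4), it gives
$$|U(R\times J)|\le C_3\sqrt{N(R\times J)}.\tag{5}$$

If the $j$-th side of $A$ lies in $[-2^{K_1}r,2^{K_1}r]$, then both children satisfy (5), and the gain is at most $2C_3^2$ by (3).

Otherwise, say the left face is the nearer one, and let $N_1$ be the count of the left child. The cut at $2^{K_1-1}r$ has at least $4N_1$ observations on its left, and its left child also satisfies (5). Put $b=|\bar Y_A-\mu_R|\sqrt{N_1}$. Optimality and the first formula in (3) give $2b-C_3\le b+C_3$. The gain is therefore at most $\frac43(b+C_3)^2\le12C_3^2$.

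In both cases, the chosen cut of $A$ has gain at most $\Gamma:=12C_3^2$.

**Step 5: These nodes have very different volumes.** Let $D=\lceil\sqrt L\rceil$, and fix $H$ large in terms of $\Gamma$. By Step 1 and a union bound, whp every class and corner box has, on each side, a zigzag of height $H$ within every $D$ consecutive levels above $u_0$.

Let $A$ be the node of Step 4 for a level $u>u_0+D$. Suppose its farther face lies beyond $2^{D+2}r$. On that side, it then has a zigzag at a scale $r'\in[2r,2^Dr]$, with associated $\lambda$. One of the two slabs in the zigzag satisfies $|S-N\bar Y_A|\ge cH\sqrt\lambda$. This centered sum is the difference of the centered sums at two admissible cuts. Each of them leaves at most $C\lambda$ observations on the side of the nearer face. By (3), one has gain at least $cH^2>\Gamma$, which is a contradiction.

So the $j$-th side of $A$ has length between $r$ and $2^{D+3}r$. Keeping levels at least $2D$ apart gives nodes $A_1\supset\dots\supset A_T$ with $T=\lfloor c\sqrt L\rfloor$. Each is cut with gain at most $\Gamma$, and
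$$\operatorname{vol}A_t\ge cn^{\tau-1},\qquad\operatorname{vol}A_{t+1}\le2^{3-D}\operatorname{vol}A_t.$$

**Step 6: A cut across the long side would have won.** Return to the iid sample. By (A1) and (A3), each observation can be generated by first deciding, with a fixed positive probability, that it is *blank*. A blank observation has uniform features and an independent response with law $\nu$. Choose $y_-<y_+$ such that $\nu$ charges both $(-\infty,y_-]$ and $[y_+,\infty)$.

Let $I'$ be the middle third of $I$, with midpoint $z$. Call a blank observation *hidden* if its $d$-th coordinate lies in $I'$. Let $\mathcal G$ contain all information except on which side of $z$ each hidden observation lies. Given $\mathcal G$, these sides are independent fair signs.

Grow a *restricted branch* by forbidding every cut in direction $d$ that is adjacent to an observation with $d$-th coordinate in $I'$. The signs affect neither the permitted thresholds nor the partitions they induce. The nodes and gains of the restricted branch are therefore $\mathcal G$-measurable.

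Fix $\tau'\in(\beta,\tau)$. On $\mathcal B$, each node of the actual branch with volume at least $n^{\tau'-1}$ has observations in both outer thirds of $I$. Its chosen cut is thus permitted, so the two branches agree at all these nodes and their cuts.

By Step 5 and (2), this part of the restricted branch contains nested nodes $A_1,\dots,A_T$ with the following properties, where $A_{T+1}=\emptyset$. Their cuts have gain at most $\Gamma$. Each $A_t\setminus A_{t+1}$ contains at least $cN(A_t)$ hidden responses below or at $y_-$, and as many at or above $y_+$. Select such nodes in a $\mathcal G$-measurable way whenever they exist.

On $\mathcal B$, the admissible cut of $A_t$ at $x_d=z$ has gain at most $\Gamma$. By (3),
$$\Big|\sum_{\boldsymbol X_i\in A_t}(Y_i-\bar Y_{A_t})\mathbf 1\{X_i^{(d)}\le z\}\Big|\le\sqrt{\Gamma N(A_t)},\qquad t=1,\dots,T.\tag{6}$$
In $A_t\setminus A_{t+1}$, at least $cN(A_t)$ signs enter this sum with coefficients of modulus at least $(y_+-y_-)/4$.

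By a theorem of Erdős [21], a sum of $N$ fair signs with coefficients of modulus at least $a$ lies in a given open interval of length $2as$ with probability at most the sum of the $s$ largest $\operatorname{Bin}(N,1/2)$ probabilities. Thus, given $\mathcal G$ and the signs in $A_{t+1}$, the $t$-th inequality in (6) has probability at most $1-c$. Revealing the signs from $A_T$ outwards bounds the probability of (6) by $(1-c)^T\to0$. Summing over $j$ gives $\mathbb P[\mathcal B]\to0$. ∎

### C. Proof of Corollary 1

For $\gamma>0$,
$$\sup_{B:\,N(B)\ge\ell}|\bar Y_B-\mu(B)|\longrightarrow0\quad\text{in }L_2.\tag{7}$$
To see this, truncate the responses at $n^{\gamma/4}$ and argue as for (2). By (A2), the exceptional event can be given probability $O(n^{-2})$, and Cauchy–Schwarz removes its contribution. The same argument, applied to indicators, shows that the empirical distribution functions of these boxes are uniformly close to their population versions.

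By Theorem 1 and (7), a single tree is $L_2$-consistent at every interior point. Dominated convergence gives the same at an independent random input. Jensen's inequality transfers both statements to the forest, for every $M$.

Return to $n$ as the full sample size and condition on the subsample indices. Each observation is independent of the trees that omit it. By Jensen's inequality, the mean squared difference between the Out-of-Bag residuals and the errors $\varepsilon_i$ tends to zero in $L_1$. There are at least $n-a_n\to\infty$ residuals. Hence $\widehat\sigma_n^2\to\operatorname{Var}(\varepsilon)$ in probability. For continuous errors, the empirical distribution function of the residuals also converges uniformly in probability. This proves claims 1 and 2.

Under the condition of claim 3, Theorem 1 shows that the distribution function of the leaf converges to $F(\cdot\mid\boldsymbol x_0)$ in expected supremum norm. Averaging gives the same for $\widehat F_n$, and the claim follows. ∎

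### D. Proofs of Theorems 2 and 3

#### D.1. The Construction

Trees are equivariant under rescaling of the coordinates. So let $\boldsymbol X$ be uniform on $[-1,1]^{p-1}\times[-D,1]$, with $\boldsymbol x_0=0$ and a constant $D$ chosen below. Put $q=\min\{p-1,3\}$. Since $\beta>1-q/3$, there are exponents
$$\max\{\tfrac16,\tfrac{1-\beta}q\}<e_0<e_1<e_2<e_3<\tfrac13,\qquad\gamma<\gamma_1<\beta_1<\beta.$$
With standard normal $\varepsilon$, let
$$Y=\chi(X^{(p)})\Big(b+\sum_{j\le q}X^{(j)}\Big)+\xi g(\boldsymbol X)+\varepsilon,\qquad g(x)=H\psi(x_p)\prod_{j\le q}\varphi_j(x_j).$$
For Theorem 2, $\xi$ is another independent standard normal variable. For Theorem 3, $q=3$ and $\xi=1$. The following functions are all $C^\infty$.

- $\chi$ is non-increasing, equals $1$ on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. For small $t>0$, $\chi(-1-t)=\exp(-\log^2t)$.
- $\psi$ is supported in $[-1/4,1/4]$, with $|\psi|\le\psi(0)=1$ and $\int\psi=0$.
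- $\varphi_j$ is even and supported in $[-1/2,1/2]$, with $|\varphi_j|\le1$ and $\int_0^1\varphi_j=0$. It equals $1$ on $E_j=[0,\zeta_j]\cup[1/4,1/4+K\zeta_j]$ and vanishes on $[(1+1/K)\zeta_j,1/8]$. Moreover, $w_j:=\int_0^1\varphi_j^2\le4K\zeta_j$.

The functions $\chi$ and $\psi$ are fixed once and for all. The constants $D$ and $b$ are chosen in D.2, and $K$ is large depending only on $p$. Then $\zeta_q,\dots,\zeta_1$ are taken successively so small that $w_q\le1/K$ and $w_j\le w_{j+1}/K$. Finally, $H\ge2(b+3)$ is so large that
$$v_j:=H^2\prod_{j<i\le q}w_i\ge K\qquad\text{for all }j\le q.$$
Both $\zeta_1^{-1}$ and $H$ may be increased further. Constants $c_p,C_p$ depend only on $p$, whereas $c$, $C$ and $O(\cdot)$ may depend on all parameters.

The term containing $\chi$ will steer $q$ faces close to $0$ and then be cut away. The term $g$ has almost no marginal effect. It raises the variance near these faces and thereby attracts end cuts, one direction after another.

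**Proposition 1.** *Let $\mathcal S$ be the event that the $p$-th side of the leaf contains $[-1/4,1/4]$. Then $\liminf_n\mathbb P[\mathcal S]\ge c_*>0$, where $c_*$ depends only on $p,\beta,\gamma$. Moreover, whp the leaf lies in $\{x_p\ge-1-o(1)\}$.*

The proof occupies D.2–D.4.

#### D.2. Steering the Faces

The responses are sub-Gaussian. As for (2), whp every non-empty box satisfies $|\bar Y_B-\mu(B)|\le\log^2n/\sqrt{N(B)}$. Together with (2), this shows that the square root of every gain is within $O(\log^2n)$ of its population version, which is computed from $N^\circ$ and $\mu$.

Let $\Gamma_D$ be the largest population gain per observation for the function $\chi$ on $[-D,1]$. Choose $b>0$ with $b^2\Gamma_D=1/8$. As $D\to\infty$, the mean $\bar\chi$ of $\chi$ tends to $1$ and $b\to\infty$. Fix $D$ so large that $b\ge3$ and
$$\bar\chi^2/16<b'^2\Gamma_D<\bar\chi^2/4\qquad\text{whenever }|b'-b|\le2.$$

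Consider a node obtained from the root by cutting some of the first $q$ directions once each, within $O(n^{-1/3}\log^2n)$ of $0$. The function $g$ contributes nothing to the marginal means until all $q$ directions are cut, and at most $n^{-1+o(1)}$ afterwards. The population gains per observation are as follows:

- $\bar\chi^2(1-y^2)/4$ at threshold $y$ in an uncut direction $j\le q$;
- at most $\bar\chi^2/16+o(1)$ in a direction already cut;
- at best $b'^2\Gamma_D+o(1)$ in direction $p$, for some $b'$ with $|b'-b|\le2$;
- zero in all other directions.

So an uncut direction $j\le q$ wins as long as there is one, at some $y=o(1)$. Apply Lemma 1 to the two adjacent blocks of width $r=n^{-1/3}$. Up to a common constant, their population means are $\bar\chi(y\mp r/2)$. The average of the population means of the two children is then $\bar\chi y/2$. Therefore $|y|=O(n^{-1/3}\log^2n)$.

After these $q$ cuts, direction $p$ wins. The gain for $\chi$ is strictly increasing on $[-D,-2]$ and strictly decreasing on $[-1,1]$, so the threshold lies in $(-3,-1/2)$.

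Let the $p$-th side now be $[z,1]$, let $\bar\chi_z$ be the mean of $\chi$ over it, and put $\omega=\log^{-14}n$. Suppose that $\int_z^1\chi>n^{-1/2}\log^{-4}n$. Ignoring the negligible effect of $g$, a cut in direction $p$ at $y\ge-1$ has population gain
$$N^\circ(A)\,b'^2\,\bar\chi_z^2\,\frac{1-y}{y-z}.$$
At the admissible threshold $y=-1+\omega$, this is at least $c\log^6n$. For $z\ge-1-\omega$ the bound is immediate, and for smaller $z$ it follows from $\int_z^1\chi\ge n^{-o(1)}$. This gain exceeds, by a fixed factor, the gains at all $y\ge-1/2$ and in all other directions. The next cut is thus again in direction $p$ and below $-1/2$.

Consequently, whp the branch reaches a first node $A^{(1)}$ whose $p$-th side $[z,1]$ satisfies
$$\int_z^1\chi\le n^{-1/2}\log^{-4}n,\qquad -1-\omega\le z<-1/2.\tag{8}$$
After reflecting axes if necessary, its first $q$ sides have the form $[-O(n^{-1/3}\log^2n),1]$. All remaining sides are uncut. This proves the second claim of the proposition.

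#### D.3. Cuts That Cannot Win

Put $\Lambda=\sqrt{\log\log n}$, $\eta=1/\log n$ and $s(B)^2=n\mathbb E[Y^2\mathbf 1\{\boldsymbol X\in B\}]$. Whp, for all boxes $B\subset A$ with $0\in A$ and $n\operatorname{vol}A\ge\log^8n$,
$$|S(B)-S^\circ(B)|\le C_p\Lambda s(B)+C\Lambda\frac{\sqrt{n\operatorname{vol}A}}{\log^2n}.\tag{9}$$

To prove this, enclose $A$ in a *window*, that is, a box centered at $0$ with dyadic side lengths and volume at most $4^p\operatorname{vol}A$. Only $O(\log^pn)$ windows are needed. Divide each side of each window into $\lceil\log n\rceil^4$ equal parts. There are at most $(\log n)^{C_p}$ boxes $E$ with corners on these grids.

For each such $E$, the maximal inequality for VC classes [22, Theorem 2.14.1] bounds $\mathbb E\sup_{B\subset E}|S(B)-S^\circ(B)|$ by $C_ps(E)$. After truncating the responses at $\log n$, Talagrand's inequality [23] bounds all these suprema whp by $C_p(\Lambda s(E)+\log^2n)$. Rounding $B$ outwards to the grid gives (9).

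Slow points are also plentiful. Divide a side of a window into $\lceil\log n\rceil^3$ equal intervals. In the Poisson model, each interval inside the domain independently has a slow point with probability at least $1/2$. A run of $c\log^2n$ failures has probability at most $2^{-c\log^2n}$. This survives a union bound and the factor $O(\sqrt n)$ for conditioning on the sample size.

Thus, whp, in every box $A\ni0$ with $N(A)>k$ one can *mark* a point near each face, at a distance between $\eta$ and $2\eta$ times the side length. The slow point bound holds for every slab of $A$ that touches the marked point and has relative thickness at most $c\log^{-3}n$.

A *trimming* of $A$ is a box containing $0$ that results from moving each face inwards by at most $3\eta$ times the side length. Put $G_j=c_pv_j\Lambda^2$, with $c_p$ as in (10) below.

A branch *reaches stage $j$* if it contains $A^{(1)}$ as in D.2 and nodes $A^{(2)},\dots,A^{(j)}$, each with more than $k$ observations, such that for every $i<j$:

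- the nodes from $A^{(i)}$ to the parent of $A^{(i+1)}$ are trimmings of $A^{(i)}$ and are cut with gain at least $G_i$;
- $A^{(i+1)}$ results from a cut in direction $i$, and its $i$-th side has length at most $n^{-e_0}$.

Let $\mathcal A_j$ be the event that the actual branch reaches stage $j$. Then $\mathbb P[\mathcal A_1]\to1$. Also $\mathbb P[\mathcal A_{q+1}]\to0$, because $n^{1-qe_0}=o(k)$.

In stage $j$, call a box *quiet* if $S(B)^2\le C_p\Lambda^2v_jN(B)/K$. Choose $K$ so large that, by (3), a cut with two quiet children has gain below $G_j$.

**Lemma 3.** *Let $A=A^{(j)}$ with $j\le q$, and let $A'$ be a trimming of $A$. On the events above, $A'$ is quiet. A non-empty child $B$ of $A'$ under a cut in a direction $i\ne j$ is quiet in each of these cases:*

*(a) $0\in B$ and $n\operatorname{vol}B\ge\log^8n$;*

*(b) $\operatorname{vol}B\ge\eta\operatorname{vol}A$;*

*(c) the closure of its $i$-th side contains a marked point of $A$.*

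*Proof.* The average of $g^2$ over $B$ is at most $C_pv_jw_j/w_i$ if $j<i\le q$, and at most $C_pv_jw_j$ otherwise. Since $\chi=o(1)$ on $A$, it follows that $s(B)^2\le C_pv_jN^\circ(B)/K$.

The required bound for $S-S^\circ$ now follows from (9). In case (a), apply it with $B$ in place of $A$. In case (c), apply it if the relative thickness exceeds $c\log^{-3}n$. For thinner slabs use the slow point bound as in the derivation of (5), noting that its constant is $o(\Lambda)$.

It remains to show that $S^\circ(B)=o(\sqrt{n\operatorname{vol}B})$. If $i\ne p$, then $g$ contributes zero because $\int\psi=0$. By (8), the term containing $\chi$ contributes $O(\sqrt{n\operatorname{vol}B}\,\log^{-4}n)$.

If $i=p$, that term contributes $O(\sqrt{n\operatorname{vol}A}\,\log^{-4}n)$, and only if $B$ meets $\{x_p<-1\}$. In each of the three cases, $B$ then has relative thickness at least $c\eta$. The function $g$ affects the mean only if $\xi=1$ and $q=3$. Its mean over $B$ is then $O((n^{-1/3}\log^2n)^{4-j})$, while $\sqrt{n\operatorname{vol}B}=O(n^{(1-(j-1)e_0)/2})$. The product tends to zero for $j=1,2,3$, because $e_0>1/6$.

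The argument for $A'$ itself is the same. ∎

#### D.4. The End Cut in Direction $j$

It remains to prove that, for $j\le q$ and some $c_0=c_0(p,\beta,\gamma)\in(0,1)$,
$$\mathbb P[\mathcal A_{j+1}]+\mathbb P[\mathcal S]\ge c_0\mathbb P[\mathcal A_j]-o(1).\tag{$*$}$$
Iterating $(*)$ gives Proposition 1 with $c_*=c_0^q/q$. Inclusions of events below hold outside an event of probability $o(1)$.

**Hiding the $j$-th coordinate.** Call an observation *hidden* if $X^{(p)}>-1$ and $|X^{(j)}|\in E_j\cap[n^{-e_3},1]$. Let $\mathcal G$ contain all information except the values $|X^{(j)}|$ of the hidden observations. Since $\chi=0$ and $\varphi_j=1$ there, these values are iid uniform on $E_j\cap[n^{-e_3},1]$ given $\mathcal G$.

Forbid every cut in direction $j$ that is adjacent to an observation with $n^{-e_3}\le|X^{(j)}|\le1/2$. The resulting restricted branch is $\mathcal G$-measurable, and so is the event $\mathcal A_j'$ that it reaches stage $j$. The cuts in D.2 are all permitted. In later nodes, a forbidden cut has its threshold in $(0,3/4]$. Hence $\mathcal A_j\subset\mathcal A_j'$.

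Conversely, suppose that $\mathcal A_j'$ occurs and the two branches first differ during a stage $i<j$. The actual cut is then forbidden and has gain at least $G_i$. Its child not containing $0$ is quiet by Lemma 3(b). By Lemma 3(a), the other child must have $n\operatorname{vol}B<\log^8n$. It is therefore a leaf, and $\mathcal S$ occurs. So on $\mathcal A_j'\setminus\mathcal S$ the two branches agree up to $A=A^{(j)}$.

**An event of positive conditional probability.** On $\mathcal A'_j$, let $Y_1^*,\dots,Y_{N_*}^*$ be the hidden responses in $A$, ordered by their $j$-th coordinate. Let $\bar Y_*$ and $s_*^2$ be their mean and variance. Given $\mathcal G$, their order is uniformly random. Uniform convergence of empirical moments over boxes, together with (9), gives whp
$$N_*\asymp N(A),\qquad 2c_pv_j\le s_*^2\le C_pv_j,\qquad|\bar Y_*|\sqrt{N_*}\le C_p\Lambda\sqrt{v_j},\tag{10}$$
and a bounded empirical fourth moment. These properties are $\mathcal G$-measurable. Define
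$$T(t)=\frac{\big|\sum_{i\le t}(Y_i^*-\bar Y_*)\big|}{s_*\sqrt{t(1-t/N_*)}},$$
$$t_1=\max\{n^{\gamma_1},N(A)n^{-e_2}\},\qquad t_2=\max\{n^{\beta_1},N(A)n^{-e_1}\}.$$
Then $\ell=o(t_1)$, $t_2=o(\eta N_*)$ and $t_2/t_1\ge n^{2\kappa}$, where $2\kappa=\min\{\beta_1-\gamma_1,e_2-e_1\}$.

Put $T_*=\max_{t_1\le t\le t_2}T(t)$, and let $\Omega$ be the event that

- $\Lambda\le T_*\le2\Lambda$;
- $T(t)\le T_*-1/\Lambda$ for $t_2<t\le N_*/2$;
- $T(t)\le\Lambda/K$ for $\eta N_*\le t\le N_*/2$.

Two published results bound the probability of $\Omega$.

First, let $\Sigma_t$ be the partial sums of a random permutation of $N$ numbers with mean zero, mean square one and bounded fourth moment. By Einmahl and Mason [24], they can be coupled with a Brownian bridge $\mathbb B$ so that
$$\max_{t\le N/2}t^{-3/8}|\Sigma_t-\sqrt N\,\mathbb B(t/N)|=O_{\mathbb P}(1).$$
So, for $t_1\le t\le N_*/2$ and up to a polynomially small error, $T(t)$ is the modulus of a stationary Ornstein–Uhlenbeck process $Z$ at time $\log(t/(N_*-t))$. The spacing of these times is polynomially small as well.

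Second, by Darling and Erdős [25],
$$\sqrt{2\log t}\,\sup_{[0,t]}|Z|-2\log t-\tfrac12\log\log t$$
converges in law to a Gumbel variable as $t\to\infty$.

The times corresponding to $[t_1,t_2]$ contain an interval of length $\kappa\log n$ at distance $\kappa\log n$ from the times corresponding to $(t_2,N_*/2]$. The latter fit into an interval of length $\log n$. By mixing, the suprema of $|Z|$ over these two intervals are asymptotically independent. Their difference, multiplied by $\sqrt2\Lambda$, converges to a difference of independent Gumbel variables plus $\log\kappa$. This limit exceeds $2$ with a positive probability depending only on $\kappa$, which gives the second condition of $\Omega$.

The first condition holds whp, since $T_*/\Lambda\to\sqrt2$. The third holds whp, since it concerns a time interval of length $O(\log\log n)$. Therefore $\mathbb P[\mathcal A_j'\cap\Omega]\ge c_0\mathbb P[\mathcal A_j]-o(1)$.

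**Gains in direction $j$ on $\Omega$.** Let $A'$ be a trimming of $A$, and let $B$ be its left child under a cut in direction $j$ at $y>0$. Let $t$ count the hidden observations of $A$ with $x_j\le y$.

Suppose first that $y\le\zeta_j$ and $t\ge t_1$. Then $y\ge cn^{-e_2}$. So $B$ differs from the box holding these $t$ observations by boundedly many boxes of relative volume $O(\eta)$. Apply (9) inside $A\cap\{x_j\le y\}$, and use (2) and (8). This gives
$$S(B)=\sum_{i\le t}Y_i^*+O(\Lambda\sqrt{\eta t}),\qquad N(B)=t(1+O(\eta)).\tag{11}$$

If also $t\le\eta N_*$, then (3), (10) and the quietness of $A'$ yield
$$\sqrt G=s_*T(t)+O(\Lambda\sqrt\eta)=s_*T(t)+o(1/\Lambda).$$
The cut attaining $T_*$ is therefore admissible in every trimming and has gain at least $G_j$. It beats every cut with $t_2<t\le\eta N_*$.

If $t>\eta N_*$ and $y\le\zeta_j$, then $t\le N_*/K$, because the second component of $E_j$ is $K$ times as long as the first. By (10), (11) and the third condition of $\Omega$, the child $B$ is quiet.

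If $y>\zeta_j$, split $B$ at $\zeta_j$. The first part has just been shown to be quiet. By the shape of $\varphi_j$, the second part has $s^2\le C_pv_jN^\circ(B)/K$. So $B$ is quiet by (8) and (9).

On the right child, the average of $g^2$ is at most $C_pv_jw_j$, and it is zero if $y\ge1/2$. As in Lemma 3, the right child is quiet whenever it contains the marked point near the far face. Altogether, no cut in direction $j$ with $t>t_2$ can win at or to the left of that marked point.

**Following the branch.** On $(\mathcal A_j'\cap\Omega)\setminus\mathcal S$, follow the actual branch from $A$. As long as the node is a trimming of $A$ and is split, its chosen cut has gain at least $G_j$.

A cut in a direction other than $p$ cannot produce a leaf containing $0$, since this would imply $\mathcal S$. In direction $p$, the child containing $0$ is always large enough for Lemma 3(a). So for every cut in a direction $i\ne j$, the child containing $0$ is quiet. By Lemma 3(c), the discarded child then contains no marked point.

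In direction $j$, the near face can only move towards $0$. The far face either stays beyond its marked point or jumps to a threshold $y>0$ with $t\le t_2$. By induction, the nodes remain trimmings of $A$ until such a jump occurs. It must occur, because a trimming that is a leaf would imply $\mathcal S$.

After the jump, the node has at most $Ct_2$ observations. It is not a leaf, so $t_2=N(A)n^{-e_1}$. Its $j$-th side therefore has length $O(n^{-e_1})\le n^{-e_0}$, and $\mathcal A_{j+1}$ occurs. Hence $\mathcal A_j'\cap\Omega\subset\mathcal A_{j+1}\cup\mathcal S$. This proves $(*)$ and Proposition 1. ∎

#### D.5. From Trees to Intervals

Let $\Pi$ be the fraction of trees for which $\mathcal S$ occurs. Since $0\le\Pi\le1$ and $\mathbb E[\Pi]\ge c_*-o(1)$, for every $M_n$,
$$\liminf_n\mathbb P[\Pi\ge c_*/2]\ge c_*/2.\tag{12}$$

*Proof of Theorem 2.* The claim about the diameter is Proposition 1. Now let $\gamma>0$. At $0$, the response has law $\mathcal N(0,\sigma_0^2)$ with $\sigma_0^2=1+H^2$. Whp, the population law of the leaf is a mixture of normal laws with means $o(1)$ and variances at most $\sigma_0^2$. On $\mathcal S$, a fixed fraction of this mixture has $\psi^2\le1/2$, and hence variance at most $1+H^2/2$.

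Put $y_0=\sigma_0z_{1-\alpha/2}$. By the version of (7) for distribution functions, uniformly in $y\in[y_0/2,y_0]$,
$$\widehat F_n(y\mid0)\ge\Phi(y/\sigma_0)+c\Pi-o_{\mathbb P}(1),\qquad\widehat F_n(-y\mid0)\le\Phi(-y/\sigma_0)-c\Pi+o_{\mathbb P}(1).$$
By (12), there is a fixed $y_1<y_0$ such that $\mathcal C_n^Q\subset[-y_1,y_1]$ with probability at least $c_*/2-o(1)$. On this event, the conditional coverage is at most $2\Phi(y_1/\sigma_0)-1<1-\alpha$. ∎

*Proof of Theorem 3.* Here $m(0)=H=\max m$. On $\mathcal S$, the function $g$ integrates to zero over the leaf, so the population mean of the leaf is at most $b+3\le H/2$. By (7),
$$\widehat m_n(0)\le H-\Pi H/2+o_{L_2}(1).\tag{13}$$
Together with (12), this proves inconsistency.

Taking population means over the leaves is an orthogonal projection. So (7) and Jensen's inequality give
$$\mathbb E[\widehat\sigma_n^2]\le1+\mathbb E[m(\boldsymbol X)^2]+o(1)\le1+(b+3)^2+H^2w_1+o(1).$$
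By Markov's inequality, the upper endpoints of both $\mathcal C_n^P$ and $\mathcal C_n^{NP}$ are at most $\widehat m_n(0)+\sqrt{2/\alpha}\,\widehat\sigma_n$.

Recall that $c_*$ does not depend on $\zeta_1$ or $H$. Take $\zeta_1$ so small, and then $H$ so large, that
$$\limsup_n\mathbb P\big[\sqrt{2/\alpha}\,\widehat\sigma_n>c_*H/16\big]\le\min\{\delta,c_*/4\},\qquad\Phi(-c_*H/8)\le\delta.$$
By (12) and (13), with probability at least $c_*/4-o(1)$ both intervals lie below $H-c_*H/8$. Their conditional coverage is then at most $\delta$.

Finally, Hoeffding's variance bound for $U$-statistics shows that the variance of $\widehat m_n(0)$ is at most $a_n/n+1/M_n$ times that of one tree. If this factor tends to zero, then (13) gives $\widehat m_n(0)\le H-c_*H/4$ whp. The type-III coverage is then at most $2\delta+o(1)$. ∎

## References

[1] L. Breiman, Random forests, Machine Learning 45 (2001) 5–32.

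[2] H. Zhang, J. Zimmerman, D. Nettleton, D. J. Nordman, Random forest prediction intervals, The American Statistician 74 (2020) 392–406.

[3] B. Ramosaj, Interpretable machines: Constructing valid prediction intervals with random forests, arXiv preprint (2021).

[4] N. Meinshausen, Quantile regression forests, Journal of Machine Learning Research 7 (2006) 983–999.

[5] E. Scornet, G. Biau, J.-P. Vert, Consistency of random forests, Annals of Statistics 43 (2015) 1716–1741.

[6] J. M. Klusowski, P. M. Tian, Large scale prediction with decision trees, Journal of the American Statistical Association 119 (2024) 525–537.

[7] C.-M. Chi, P. Vossler, Y. Fan, J. Lv, Asymptotic properties of high-dimensional random forests, Annals of Statistics 50 (2022) 3415–3438.

[8] R. Blum, M. Hiabu, E. Mammen, J. T. Meyer, Consistency of random forest type algorithms under a probabilistic impurity decrease condition, arXiv:2309.01460 (2023).

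[9] S. Wager, S. Athey, Estimation and inference of heterogeneous treatment effects using random forests, Journal of the American Statistical Association 113 (2018) 1228–1242.

[10] M. Bladt, R. F. Lemvig, Consistency of honest decision trees and random forests, arXiv:2601.14991 (2026).

[11] K. Elie-Dit-Cosaque, V. Maume-Deschamps, Random forest estimation of conditional distribution functions and conditional quantiles, Electronic Journal of Statistics 16 (2022) 6553–6583.

[12] Z. Xu, Y. Cai, Y. S. Tan, On stopping rules and spatial adaptation for CART, arXiv:2608.15649 (2026).

[13] D. Chetverikov, A. Shaikh, D. Wilhelm, Inconsistency of deep random forests, arXiv:2612.06569 (2026).

[14] M. D. Cattaneo, J. M. Klusowski, P. M. Tian, On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation, arXiv:2211.10805 (2022).

[15] P. Bühlmann, B. Yu, Analyzing bagging, Annals of Statistics 30 (2002) 927–961.

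[16] M. Banerjee, I. W. McKeague, Confidence sets for split points in decision trees, Annals of Statistics 35 (2007) 543–574.

[17] L. Breiman, J. H. Friedman, R. A. Olshen, C. J. Stone, Classification and Regression Trees, Wadsworth, 1984.

[18] H. Ishwaran, The effect of splitting on random forests, Machine Learning 99 (2015) 75–118.

[19] J.-P. Kahane, Some Random Series of Functions, 2nd edition, Cambridge University Press, 1985.

[20] A. D. Barbour, P. Hall, On the rate of Poisson convergence, Mathematical Proceedings of the Cambridge Philosophical Society 95 (1984) 473–480.

[21] P. Erdős, On a lemma of Littlewood and Offord, Bulletin of the American Mathematical Society 51 (1945) 898–902.

[22] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[23] M. Talagrand, New concentration inequalities in product spaces, Inventiones Mathematicae 126 (1996) 505–563.

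[24] U. Einmahl, D. M. Mason, Approximations to permutation and exchangeable processes, Journal of Theoretical Probability 5 (1992) 101–126.

[25] D. A. Darling, P. Erdős, A limit theorem for the maximum of normalized sums of independent random variables, Duke Mathematical Journal 23 (1956) 143–155.
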